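\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathrm T}}

\title{A short proof of the eigenvalue bound for the max-$k$-cut of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dam and Sotirov proved that a semidefinite programming relaxation of the max-$k$-cut problem has optimal value $\frac{n(k-1)}{2k}\lambda_{\max}(L)$, where $L$ is the Laplacian matrix of a graph on $n$ vertices. We prove this theorem in a few lines from Rayleigh's inequality, without matrix $*$-algebras, symmetry reduction, or linear programming. The same lines identify all optimal solutions.

We also give a short proof that the bound is attained by a family of graphs in the Hamming scheme. It avoids the separate check of all lengths below $30$ that the published proof requires.
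\end{abstract}

\section{Introduction}

A $k$-cut of a graph splits the vertices into at most $k$ parts, and its weight is the total weight of the edges whose ends lie in different parts. The max-$k$-cut is the largest such weight.

For $k=2$, Mohar and Poljak \cite{MP} bounded this number in terms of the largest Laplacian eigenvalue. For general $k$, Frieze and Jerrum \cite{FJ} gave a semidefinite programming (SDP) relaxation. Van Dam and Sotirov \cite[Thm.~3]{DS} weakened that relaxation and found the exact optimal value of the resulting program, which extends the Mohar--Poljak bound to every $k$. Their proof builds a matrix $*$-algebra from the spectral idempotents of the Laplacian, with an adjustment for disconnected graphs. It then invokes a theorem that places an optimal solution in this algebra, and solves the linear program that remains.

Nikiforov \cite{N16} noted that the bound on the max-$k$-cut also follows from a spectral inequality for $k$-partite graphs \cite{N07}. He further proved an adjacency version by adding Rayleigh's inequality over $k$ vectors attached to a partition. Alencar, de Lima, and Nikiforov \cite[Thm.~3.1]{ALN} extended this computation to cover the Laplacian bound. These arguments concern cuts only, and do not determine the value of the relaxation. For further spectral bounds, see Anjos and Neto \cite{AN}.

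\medskip
\noindent{\bf Main results and outline.}
Section~\ref{sec:sdp} recalls the relaxation. In Section~\ref{sec:main} we prove the theorem of Van Dam and Sotirov in full, and in Section~\ref{sec:cons} we read off their bounds on the max-$k$-cut and the chromatic number. Section~\ref{sec:hamming} is a supplement, and is not needed for these results. There we simplify the proof by Brouwer, Cioab\u{a}, Ihringer, and McGinnis \cite{BCIM} of the conjecture on which the results of \cite{DS} for Hamming graphs depend.

\section{The SDP relaxation}\label{sec:sdp}

Let $G=(V,E)$ be a graph on $n$ vertices, possibly weighted or disconnected, with Laplacian matrix $L$. Write $u$ for the all-ones vector and $J=uu\T$, so that $LJ=0$. The relaxation studied in \cite{DS} is the following program over real symmetric $n\times n$ matrices:
\begin{equation}\label{sdp}
\begin{array}{rl}
\max & \frac12\tr(LY)\\[1ex]
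{\rm s.t.} & \tr(Y)=n,\quad kY-J\succeq0.
\end{array}
\end{equation}

To see that this is a relaxation, let $x_1,\dots,x_k$ be the incidence vectors of the (possibly empty) parts of a $k$-cut, and put $Y=\sum_a x_ax_a\T$. Then $\tr(Y)=n$, and since $\sum_a x_a=u$,
\begin{equation}\label{pairs}
kY-J=\sum_{a<b}(x_a-x_b)(x_a-x_b)\T\succeq0.
\end{equation}
The edges leaving part $a$ have total weight $x_a\T Lx_a$, so the cut has weight $\frac12\tr(LY)$.

Adding the constraints $\diag(Y)=u$ and $Y\ge0$ to \eqref{sdp} gives the Frieze--Jerrum relaxation, in the form used in \cite{DS}.

\section{Eigenvalue bounds}

We first solve \eqref{sdp}, and then return to cuts and colorings.

\subsection{The optimal value of the relaxation}\label{sec:main}

We use two facts from linear algebra. A real symmetric matrix is positive semidefinite exactly when it is a sum of matrices $zz\T$. Also, $z\T Lz\le\lambda_{\max}(L)\|z\|^2$, with equality exactly when $Lz=\lambda_{\max}(L)z$ (Rayleigh's inequality).

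\begin{thm}[Van Dam and Sotirov]\label{thm:main}
For every graph on $n$ vertices and every integer $k\ge2$, the program \eqref{sdp} has optimal value
\begin{equation}\label{bound}
\frac{n(k-1)}{2k}\,\lambda_{\max}(L).
\end{equation}
\end{thm}

\begin{proof}
A matrix $Y$ is feasible if and only if $kY-J=\sum_i z_iz_i\T$ for some vectors $z_i$ with $\sum_i\|z_i\|^2=n(k-1)$. In that case, as $LJ=0$,
\begin{equation}\label{key}
k\tr(LY)=\sum_i z_i\T Lz_i\le n(k-1)\,\lambda_{\max}(L).
\end{equation}
Equality is attained by taking a single vector $z_1$, an eigenvector for $\lambda_{\max}(L)$ with $\|z_1\|^2=n(k-1)$.
\end{proof}

By \eqref{key}, a feasible $Y$ is optimal precisely when all the $z_i$ lie in the eigenspace of $\lambda_{\max}(L)$.

The ingredients of this proof are not new. It amounts to the classical description of the largest eigenvalue as an SDP (see, e.g., \cite{Ali}), after shifting $Y$ by a multiple of $J$. This shift occurs in \cite[Secs.~2 and~3.2]{DS}, where it serves to compare other relaxations. Adding Rayleigh inequalities is the method of \cite{N16,ALN}, whose vectors $u-kx_a$ give, after scaling, one decomposition of the matrix \eqref{pairs}. The simplification is that {\em any} decomposition of {\em any} feasible $kY-J$ will do. Thus we need not move $Y$ into an algebra as in \cite{DS}, or expand the quadratic forms part by part as in \cite{N16,ALN}.

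\subsection{Bounds on the max-$k$-cut and the chromatic number}\label{sec:cons}

Taking the decomposition \eqref{pairs} in \eqref{key} gives the bound for cuts together with its equality case. The sufficiency of the condition below was noted, in an equivalent form, in \cite[Rem.~3.3]{ALN}.

\begin{cor}\label{cor:cut}
The weight of a $k$-cut is at most \eqref{bound}. Equality holds if and only if $L(x_a-x_b)=\lambda_{\max}(L)(x_a-x_b)$ for all $a,b$.
\end{cor}

Now let $G$ be unweighted, with at least one edge and chromatic number $\chi$. An optimal coloring is a $\chi$-cut of weight $|E|$, so $\chi\,(n\lambda_{\max}(L)-2|E|)\ge n\lambda_{\max}(L)>0$. This is the bound of \cite[Thm.~5]{DS}:
\[
\chi\ge1+\frac{2|E|}{n\lambda_{\max}(L)-2|E|}.
\]

\section{Hamming graphs and the max-$k$-cut}\label{sec:hamming}

The vertices of $H(d,q,j)$ are the words of length $d$ over $q\ge2$ letters, and two words are adjacent when they differ in exactly $j$ positions, where $1\le j\le d$. Write $[p]=\{1,\dots,p\}$ and
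\[
r=q-1,\qquad m=d-j,\qquad t=qj-rd,\qquad\text{so that}\quad d=qm+t.
\]
We use two standard facts, see \cite[Sec.~1.1 and Prop.~2.1]{BCIM}. First, the adjacency eigenvalues of $H(d,q,j)$ are the Kravchuk numbers
\begin{equation}\label{krav}
K_j(i)=\sum_{S\subseteq[d],\ |S|=j}(-1)^{|S\cap T|}\,r^{|S\setminus T|}\qquad(0\le i\le d),
\end{equation}
where $T$ is any $i$-subset of $[d]$. The degree is $K_j(0)$. Second, with $a_i=r(d-i)$ and $b_i=(r-1)i+t$,
\begin{equation}\label{rec}
a_iK_j(i+1)+b_iK_j(i)+iK_j(i-1)=0\qquad(1\le i<d).
\end{equation}

The next theorem is \cite[Conj.~8]{DS}. For $q=2$ it was proved by Alon and Sudakov \cite{AS} for large $d$ with $j/d$ fixed, and by Dumer and Kapralova \cite{DK} for all $d$. The general case is due to Brouwer et al.\ \cite{BCIM}.

For $q\ge3$ we keep the plan of \cite{BCIM}, which is to use a termwise estimate (their Lemma~2.3) for large $i$ and the recurrence for small $i$. Their two ranges are shown to meet when $d\ge30$, and they treat smaller $d$, as well as $j\ge d-1$, separately. We also bound the sum of two consecutive terms, which makes the ranges meet for every $d$. For $q=2$ we use the reflection from the classical ballot problem \cite[Ch.~III]{Fel}.

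\begin{thm}\label{thm:hamming}
Let $d-\frac{d-1}{q}\le j\le d$, and assume that $j$ is even if $q=2$. Then $K_j(i)\ge K_j(1)$ for $0\le i\le d$.
\end{thm}

\begin{proof}[Proof for $q\ge3$]
The hypothesis says that $t\ge1$. Put $f_i=K_j(i)/K_j(0)$ and $M=t/(rd)$. By \eqref{krav}, $f_i$ is the average of $(-1/r)^{|S\cap T|}$ over all $S$. In particular $f_0=1$ and $f_1=\frac md-\frac j{rd}=-M$. We must show that $f_i\ge-M$ for $i\ge2$.

Suppose first that $i\ge2m+2$. We have $r^{m+1}\ge qm+1$: this is clear for $m=0$, and otherwise $r^2\ge q+1$ and $r^{m-1}\ge m$. Since $|S\cap T|\ge i-m\ge m+2$,
\[
|f_i|\le\frac1{r^{m+2}}\le\frac1{r(qm+1)}\le\frac t{r(qm+t)}=M.
\]

It remains to treat $f_2,\dots,f_{2m+1}$, so let $m\ge1$. We have
\begin{equation}\label{order}
i\le b_i\le a_i\qquad(1\le i\le2m),
\end{equation}
because $a_i-b_i$ decreases with $i$ and equals $(r-1)((r-2)m+t)>0$ at $i=2m$. The first two instances of \eqref{rec} are
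\[
a_1f_2=b_1M-1,\qquad a_2f_3=2M-b_2f_2.
\]
As $b_1\le a_1$ and $a_1+b_1=rd+t-1\ge1/M$, the first gives $|f_2|\le M$. As $b_2\le a_2$, the second then gives $f_3\ge-M$, which settles $m=1$. If $m\ge2$, then $b_2+2\le b_4\le a_4\le a_2$, so also $f_3\le M$.

Now let $3\le i\le2m$, and assume that $|f_1|,\dots,|f_i|\le M$. Write \eqref{rec} at $i-1$ and at $i$ as
\begin{align*}
a_{i-1}(f_{i-1}+f_i)&=(a_{i-1}-b_{i-1})f_{i-1}-(i-1)f_{i-2},\\
-a_if_{i+1}&=(b_i-i)f_i+i(f_{i-1}+f_i).
\end{align*}
By \eqref{order} and the triangle inequality, the first line gives $|f_{i-1}+f_i|\le M$, and the second then gives $|f_{i+1}|\le M$. Induction completes the proof.
\end{proof}

\begin{proof}[Proof for $q=2$]
Here $j>d/2$. Since $j$ is even, $K_j(d)=K_j(0)\ge K_j(1)$, so let $0<i<d$. Take $T=\{2,\dots,i+1\}$ if $i$ is odd, and $T=\{2,\dots,i\}\cup\{d\}$ if $i$ is even. Then $|T\cap[p]|$ is odd for every even $p$ with $0<p<d$.

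Call a $j$-set $S$ {\em tied} if $|S\cap[p]|=p/2$ for some $p\in[d]$. Such a $p$ is even and less than $d$. Complementing $S$ within $[p]$, for the least such $p$, is an involution on the tied sets, and it changes the parity of $|S\cap T|$. Hence the tied sets cancel in \eqref{krav}, and $K_j(i)\ge-N$, where $N$ is the number of untied $j$-sets.

The same cancellation holds for $T=\{1\}$. Every untied set contains $1$, for otherwise $2|S\cap[p]|-p$ would move in unit steps from $-1$ to $2j-d>0$, and so pass through $0$. Thus $K_j(1)=-N$.
\end{proof}

We can now recover \cite[Thms.~9 and~10]{DS}, using the cut constructed there.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:hamming}, the max-$q$-cut of $H(d,q,j)$ equals \eqref{bound} with $k=q$. For $2\le k\le q$, the Frieze--Jerrum relaxation has optimal value \eqref{bound}.
\end{cor}

\begin{proof}
Let $\nu=r^{j-1}\binom{d-1}{j-1}$. By Theorem~\ref{thm:hamming} and \eqref{krav}, $\lambda_{\max}(L)=K_j(0)-K_j(1)=q\nu$. Split the words by their first letter. Each word has $\nu$ neighbors in each other part, so $Lx_a=\nu(qx_a-u)$. The differences $x_a-x_b$ are therefore eigenvectors for $q\nu$, and Corollary~\ref{cor:cut} gives the first claim.

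For the second, define $Y$ by $kY-J=\frac{k-1}{q-1}\sum_{a<b}(x_a-x_b)(x_a-x_b)\T$. This matrix has diagonal entries $k-1$ and no entry below $-1$, so $\diag(Y)=u$ and $Y\ge0$. It gives equality in \eqref{key}.
\end{proof}

\section{Conclusion}

Writing $kY-J$ as a sum of rank-one matrices reduces the theorem of Van Dam and Sotirov to the single inequality \eqref{key}. That inequality gives the value of the relaxation, its optimal solutions, and the cuts that attain the bound. For the Hamming graphs, tightness follows from the Kravchuk recurrence and a reflection, with no finite check.

\end{document}
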